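# Lebesgue constants of integrated variance designs: a square-root law for Gaussian kernel interpolation on an interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gorodetsky and Marzouk observed numerically that designs minimizing the integrated posterior variance (IVAR) of a Gaussian process have slowly growing Lebesgue constants. We establish limits on this stability in the setting of their experiment: noise-free interpolation at $N$ points of $[-1,1]$, with uniform measure and a squared exponential kernel of correlation length $l$. First, for all $N$ and $l$, every stationary point of IVAR, and hence every minimizer, has Lebesgue constant at least an absolute multiple of $\min\{Nl,\sqrt N\}$. Second, as $N$ and $Nl^2$ tend to infinity, the Lebesgue constant of any such design is asymptotic to $\Gamma(1/4)^2\sqrt N/(2\pi)$. Finally, when $N$ and $Nl^2$ are large, exact maximum entropy designs have Lebesgue constant $O(\log N)$. The square-root growth is therefore caused by the design criterion and is not forced by the kernel.

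## 1 Introduction

A surrogate built from a few expensive simulations should be accurate, and it should not amplify errors in the simulation output. For Gaussian process (GP) surrogates, a standard way to seek accuracy is to place the simulations so as to minimize the integrated posterior variance, or IVAR [13]. Amplification is measured by the Lebesgue constant $\Lambda$, the norm of the map from data to posterior mean in the maximum norm.

Gorodetsky and Marzouk [5, §4.1] connected these two requirements. They computed IVAR designs on $[-1,1]$ for the squared exponential kernel and found that $\Lambda$ stays at one up to a threshold depending on the correlation length $l$. It then grows moderately with the number of points $N$, until ill-conditioning stops the computation. Their experiment leaves open how fast $\Lambda$ must grow, and whether a better optimizer or another criterion would slow the growth.

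We address these questions in the same setting, with zero nugget and uniform measure. Our first result is the bound
$$\Lambda\ \ge\ \kappa\min\{Nl,\sqrt N\}$$
for every stationary point of IVAR, where $\kappa>0$ is absolute. Our second shows that the square root is sharp and finds its constant as $N$ and $Nl^2$ tend to infinity. Our third shows that, when $N$ and $Nl^2$ are large, maximizing entropy instead gives $\Lambda=O(\log N)$.

Earlier stability estimates concern other kernels or other points. Finitely smooth kernels on quasi-uniform points are treated in [3, 6]. For the Gaussian kernel on an infinite lattice, $\Lambda$ is logarithmic in the ratio of $l$ to the spacing [12], and finite sets of equally spaced centers are studied in [11]. Yarotsky [17] gives error formulas for arbitrary nodes. The limiting distribution of maximum determinant designs is studied in [2], and [9] proves $\Lambda\le N$ for a truncated-basis version of them. We know of no earlier growth rate for the Lebesgue constants of IVAR designs.

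The closest analogues are polynomial. The Lebesgue constant has order $\sqrt N$ at Gauss–Legendre nodes [16, Ch. 14] and order $\log N$ at Fekete points [15]. As $l\to\infty$, kernel interpolation tends to polynomial interpolation [4], and optimal kernel quadrature tends to Gauss quadrature [8]. These limits keep $N$ fixed, so they do not give the growth in $N$ for a given kernel. We do borrow the classical method of deriving a differential equation for a node polynomial from a function of the second kind or from an equilibrium condition [16]. Our main task is to make such arguments work without orthogonal polynomials, and uniformly in $l$.

Section 2 develops two tools for GP interpolation. Section 3 presents the results for IVAR designs, and Section 4 compares them with entropy designs. The longer proofs are in the appendices.

## 2 Gaussian process interpolation

Let $K(x,y)=\exp(-(x-y)^2/2l^2)$. Let $H$ be its reproducing kernel Hilbert space on $\mathbb R$, whose elements extend to entire functions. A *design* consists of nodes $x_1<\dots<x_N$ in $[-1,1]$, and we write $\omega(z)=\prod_j(z-x_j)$. The cardinal functions $u_j\in\operatorname{span}\{K(\cdot,x_i)\}$ satisfy $u_j(x_i)=\delta_{ij}$. The Lebesgue function and constant are
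$$\lambda(y)=\sum_j|u_j(y)|,\qquad \Lambda=\max_{[-1,1]}\lambda\ \ge1 .$$

The posterior covariance $C$ is the reproducing kernel of the subspace $H_0$ of functions vanishing at the nodes. Put $C_y=C(\cdot,y)=K(\cdot,y)-\sum_ju_j(y)K(\cdot,x_j)$. The posterior variance is $c(y)=\|C_y\|^2\le1$, and
$$f(y)-\sum_jf(x_j)u_j(y)=\langle f,C_y\rangle,\qquad f\in H. \tag{2.1}$$

All constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute. In the rest of this section, and in Appendices A and C, we rescale so that the correlation length is $1$ and the domain is $[-L,L]$, with $L=1/l$. This leaves $\Lambda$ unchanged.

### 2.1 Division in the reproducing kernel space

For each real $a$, the functions $e_k(z)=(z-a)^ke^{-(z-a)^2/2}/\sqrt{k!}$, $k\ge0$, form an orthonormal basis of $H$ [10]. Write $f=\sum f_ke_k$. Then $f(a)=f_0$ and $|f'(a)|=|f_1|\le\|f\|$. If $f(a)=0$, the quotient $D_af=f/(\cdot-a)$ belongs to $H$, and
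$$\|D_af\|^2=\sum_{k\ge1}f_k^2/k\le\|f\|^2 .$$
Division contracts much more when $f$ has many zeros nearby.

**Lemma 2.1.** *Let $\|f\|=1$, and let $f$ have $n\ge1000r^2$ distinct zeros in $[a-r,a+r]$, where $r>0$. Then $f_k^2\le3^{-n}$ for $k\le n/2$. If also $f(a)=0$, then $\|D_af\|^2\le3/n$.*

*Proof.* Let $\Psi(s)=\sum f_ks^k/\sqrt{k!}$. For $|s|\le r$, the Cauchy–Schwarz inequality gives
$$\Psi^{(n)}(s)^2\le n!\sum_j\binom{n+j}{j}\frac{r^{2j}}{j!}\le n!\,2^ne^{2r^2}.$$
By Rolle's theorem $\Psi^{(k)}$ has $n-k$ zeros in $[-r,r]$. The interpolation remainder formula then gives $|\Psi^{(k)}(0)|\le r^{n-k}\max_{[-r,r]}|\Psi^{(n)}|/(n-k)!$. For $k\le n/2$ it follows that
$$f_k^2\le4^ne^{2r^2}\frac{r^{2(n-k)}}{(n-k)!}\le4^ne^{n/500}\Big(\frac{2e}{1000}\Big)^{n/2}\le3^{-n}.$$
Finally, $\sum_{k\ge1}f_k^2/k\le(n/2)3^{-n}+2/n\le3/n$. ∎

For $G\in H_0$, applying (2.1) to $D_{x_j}G$ gives a substitute for Lagrange's formula:
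$$G'(x_j)\,u_j(y)=\frac{G(y)}{y-x_j}-\langle D_{x_j}G,C_y\rangle . \tag{2.2}$$

### 2.2 The effect of moving a node

Let $g_j(y)=C_y'(x_j)$ and $F_j(y)=-\partial c(y)/\partial x_j$. Differentiating $c(y)=\min_v\|K(\cdot,y)-\sum_i v_iK(\cdot,x_i)\|^2$ in $x_j$, and using translation invariance, we get
$$F_j=2u_jg_j,\qquad c'=\sum_jF_j . \tag{2.3}$$
The choice $G=C_y$ in (2.2) yields
$$\tfrac12F_j(y)=\frac{c(y)}{y-x_j}-\langle D_{x_j}C_y,C_y\rangle . \tag{2.4}$$

The Gaussian kernel is strictly totally positive [7]: $\det[K(s_i,t_j)]$ has the sign of $\prod_{i<j}(s_j-s_i)(t_j-t_i)$. Writing $C$ and $u_j$ as ratios of determinants, we obtain, away from the nodes,
$$\operatorname{sign}C(x,y)=\operatorname{sign}\,\omega(x)\omega(y),\qquad \operatorname{sign}u_j(y)=\operatorname{sign}\frac{\omega(y)}{\omega'(x_j)(y-x_j)} . \tag{2.5}$$
Letting $x\to x_j$ also gives $\omega'(x_j)\omega(y)g_j(y)\ge0$.

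**Lemma 2.2.** *Let $c_k$ be the posterior variance at $x_k$ given the other nodes. For every design:*

*(a) $(y-x_j)F_j(y)\ge0$.*

*(b) $F_j/c$ is nonincreasing on every interval that contains no node.*

*(c) $|g_k(y)|\le\sqrt{c_k}$. If $x_k$ lies strictly between $x_j$ and $y$, then $|g_j(y)|\le\sqrt{c_k}\,|u_k(y)|$.*

*Proof.* Part (a) follows from (2.3) and the signs just listed.

For (b), take non-nodes $x,y$ with $x$ strictly between $x_j$ and $y$, and add $x$ to the design. Then $u_j(y)$ and $g_j(y)$ become
$$u_j(y)-u_j(x)\frac{C(x,y)}{c(x)},\qquad g_j(y)-g_j(x)\frac{C(x,y)}{c(x)} .$$
By the sign rules both change sign, at least weakly. In each expression the subtracted term therefore has at least the modulus of the first. Hence
$$|F_j(y)|\le|F_j(x)|\,\frac{C(x,y)^2}{c(x)^2}\le|F_j(x)|\,\frac{c(y)}{c(x)}.$$
So $|F_j|/c$ does not increase as one moves away from $x_j$. Together with (a), this proves (b).

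For (c), the function $D_{x_k}C_y$ has norm at most one, vanishes at the other nodes, and equals $g_k(y)$ at $x_k$. This gives the first bound. Next, $c_k=\|u_k\|^{-2}$, and deleting $x_k$ changes the covariance to $C(x,y)+c_ku_k(x)u_k(y)$. If $x_k$ separates $x$ from $y$, the sign changes by (2.5), so $|C(x,y)|\le c_k|u_k(x)u_k(y)|$. Divide by $|x-x_j|$, let $x\to x_j$, and use $|u_k'(x_j)|\le\|u_k\|$. ∎

## 3 Stability of integrated variance designs

### 3.1 Stationary designs

Up to a constant factor, the IVAR objective is $V=\int_{-1}^1c(y)\,dy$. Call a design *stationary* if its nodes lie in $(-1,1)$ and the gradient of $V$ vanishes, that is, if $\int_{-1}^1F_j=0$ for every $j$. These are the designs that a gradient-based method seeks. The following result, proved in Appendix C, shows that they include the optimal ones.

**Proposition 3.1.** *For every $N$ and $l$, $V$ attains its minimum over designs, and every minimizer is stationary.*

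For a stationary design, integrate $c'=\sum F_j$ from $x$ to $1$. When $x_j>x$, replace $\int_x^1F_j$ by $-\int_{-1}^xF_j$. Lemma 2.2(a) then gives the *balance identity*
$$P:=c(1)=c(x)+\sum_{x_j\le x}\int_x^1|F_j|+\sum_{x_j>x}\int_{-1}^x|F_j|,\qquad -1\le x\le1 . \tag{3.1}$$
In particular $c\le P=c(\pm1)$ throughout the interval. Compare [16, §7.2] for orthogonal polynomials. Since all its terms are nonnegative, (3.1) links the boundary to any interior location.

### 3.2 A lower bound for all correlation lengths

The next theorem is proved in Appendix A.

**Theorem 3.2.** *There is an absolute constant $\kappa>0$ such that, for all $N\ge1$ and $l>0$, every stationary design satisfies*
$$\Lambda\ge\kappa\min\{Nl,\sqrt N\}.$$
*If $Nl^2\ge4000$, then $\lambda(1)\ge\sqrt N/28$.*

Thus the plateau observed in [5] must end by $N=O(1/l)$. Restarts or global optimization cannot avoid the later growth, since the bound holds at every stationary point. For $1/l\ll N\lesssim1/l^2$ the bound is linear in the number of nodes per correlation length, whereas the dependence on an infinite lattice is logarithmic [12].

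### 3.3 The exact rate

For large $N$ and $Nl^2$, the lower bound has the correct order. The proof is in Appendix B.

**Theorem 3.3.** *There is an absolute constant $N_0$ such that every stationary design with $\min\{N,Nl^2\}\ge N_0$ satisfies $\Lambda=O(\sqrt N)$ and*
$$\frac{\max_{[-1,1]}c}{\frac12\int_{-1}^1c}=(2N+1)\Big(1+O\Big(\frac1{l\sqrt N}\Big)\Big). \tag{3.2}$$
*Along any sequence of stationary designs with $\min\{N,Nl^2\}\to\infty$,*
$$\frac{\Lambda}{\sqrt N}\longrightarrow\frac{\Gamma(1/4)^2}{2\pi}=2.092\ldots$$

The limit applies to every fixed $l$ and does not depend on it. Equation (3.2) indicates the mechanism. IVAR tolerates a boundary variance about $2N$ times the mean, and the cardinal functions are proportional to the posterior standard deviation (see (B.2)).

## 4 Comparison with entropy designs

A *maximum entropy design* maximizes $\det[K(x_i,x_j)]$ over designs [14]. It is the exact, continuous counterpart of the greedy entropy designs tested in [5]. The following result is also proved in Appendix B.

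**Theorem 4.1.** *There is an absolute constant $N_0$ such that every maximum entropy design with $\min\{N,Nl^2\}\ge N_0$ satisfies $\Lambda=O(\log N)$.*

In this regime, every IVAR-optimal design amplifies worst-case data errors more than every maximum entropy design does, by a factor of order at least $\sqrt N/\log N$. The proof uses the fact that entropy designs place nodes on the boundary. That tendency is a drawback for mean square accuracy [5], but here it provides the stability.

## 5 Conclusion

For noise-free Gaussian kernel interpolation on an interval, IVAR designs have Lebesgue constants of order at least $\min\{Nl,\sqrt N\}$. When $N$ and $Nl^2$ are large this order is exact, while entropy designs achieve $O(\log N)$.

We have not proved a matching upper bound when $Nl^2$ is small, so the sharpness of the term $Nl$ remains open. We have not optimized $\kappa$ or $N_0$. Positive nuggets, greedy designs and higher dimensions are not covered.

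## Appendix A. Proof of Theorem 3.2

We work on $[-L,L]$ with unit correlation length, so that $P=c(L)$.

**Lemma A.1.** *Suppose that, for a stationary design, $J=[x_k,L]$ contains $n\ge1000|J|^2$ nodes. Then $\lambda(L)\ge\sqrt n/28$.*

*Proof.* Put $\delta=\sqrt{3/n}$, so that $\delta|J|\le1/18$. Lemma 2.1 and (2.4) give, for $x_j\in J$ and any non-node $y$,
$$\Big|\frac{F_j(y)}{2c(y)}-\frac1{y-x_j}\Big|\le\delta . \tag{A.1}$$
Integrate (3.1) over $x\in J$, keeping only contributions with $x_j,y\in J$:
$$P|J|\ge\sum_{x_j\in J}\int_J|y-x_j|\,|F_j(y)|\,dy\ge n\int_Jc .$$
By the Cauchy–Schwarz inequality,
$$\int_J\sqrt c\le|J|\sqrt{P/n}. \tag{A.2}$$

Let $d_j=\lim_{y\to x_j}\sqrt{c(y)}/|y-x_j|$. This is positive because $\omega(z)e^{-z^2/2}\in H_0$ has simple zeros. From $C(x,L)^2\le c(x)P$ we get $|g_j(L)|\le d_j\sqrt P$. By (A.1), $u_j(L)g_j(L)\ge P/(2|J|)$ for $x_j\in J$. Therefore
$$\lambda(L)\ge\frac{\sqrt P}{2|J|}\sum_{x_j\in J}\frac1{d_j}. \tag{A.3}$$

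Consider a gap $(x_j,x_{j+1})\subset J$ of length $h_j$, and let $A_j$ be the integral of $\sqrt c$ over it. By (2.3), Lemma 2.2(b) and (A.1), the function
$$\log\frac{\sqrt{c(y)}}{(y-x_j)(x_{j+1}-y)}$$
is the sum of a concave function and a $2\delta$-Lipschitz function on the gap. It is therefore at least the smaller of its endpoint values minus $1/9$. Those values are $\log(d_j/h_j)$ and $\log(d_{j+1}/h_j)$, so
$$A_j\ge e^{-1/9}\,\frac{h_j^2}{6}\min\{d_j,d_{j+1}\}\ge\frac{h_j^2}{7}\min\{d_j,d_{j+1}\}.$$
On the last gap $(x_N,L)$, the derivative of $\log(\sqrt c/(y-x_N))$ is at least $-\delta$, by Lemma 2.2(a) and (A.1). With the same notation, this gives $A_N\ge h_N^2d_N/7$. Hence
$$|J|^2\le\sum_jA_j\sum_j\frac{h_j^2}{A_j}\le14\Big(\int_J\sqrt c\Big)\sum_{x_j\in J}\frac1{d_j}.$$
Combining this with (A.2) and (A.3) proves the lemma. ∎

If $N\ge4000L^2$, apply the lemma with $k=1$ to get $\lambda(L)\ge\sqrt N/28$.

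Otherwise let $\nu=N/(2L)=Nl/2$, so that $\nu<2000L$. It suffices to prove $\Lambda\gtrsim\nu$. We may assume that $\Lambda\le\nu$. Since $\Lambda\ge1$, we may also assume that $\nu$ exceeds any given absolute constant. We show that many nodes must then lie near the boundary.

*Step 1: the maximum variance is small.* Let $r=10^{-4}\nu<L$. Partition $[-L,L]$ into at most $4L/r$ intervals of length at most $r$. The intervals with fewer than $\nu r/4=2500r^2$ nodes contain at most $N/2$ nodes in total. Each remaining node $x_k$ has at least $1000r^2$ other nodes within distance $r$. The bound on $f_0$ in Lemma 2.1 then gives $c_k\le3^{-1000r^2}$.

Evaluate (3.1) at $x=x_k$ and apply Lemma 2.2(c) to each $F_j=2u_jg_j$:
$$P\le2(\Lambda+1)\sqrt{c_k}\int_{-L}^L|u_k| .$$
Sum over the remaining nodes, of which there are at least $N/2$, and use $\sum_k\int|u_k|\le2L\Lambda$. For an absolute $\alpha>0$ we obtain
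$$P\le\frac{8\Lambda^2}{\nu}\,3^{-500r^2}\le e^{-2\alpha\nu^2}. \tag{A.4}$$

*Step 2: nodes are dense near the boundary.* Let $d=\theta\nu$, where $\theta\le10^{-3}$ is an absolute constant chosen below. Then $d<2L$, and $d\ge1$ for large $\nu$. Put $n=\lceil1000d^2\rceil$, and suppose that $[L-d,L]$ contains only $m\le n$ nodes.

Let $p$ be the monic polynomial with these $m$ roots. By Chebyshev's bound for monic polynomials, some $y_0\in[L-d/2,L]$ has $|p(y_0)|\ge(d/8)^m$. Define
$$f(y)=\frac{p(y)}{p(y_0)}\left(\frac{\sin(48(y-y_0)/d)}{48(y-y_0)/d}\right)^{n+1}.$$
With $t=|y-y_0|$, we have $|p(y)/p(y_0)|\le(8(t+d)/d)^n$. Thus $|f|\le12^n$ for $t\le d/2$, and $|f|\le2^{-n}d/(48t)$ for $t\ge d/2$. It follows that $|f|\le2^{-n}$ at every node, and that $\|f\|_{L^2(\mathbb R)}^2\le2d\cdot144^n$.

By the Paley–Wiener theorem, $\hat f$ is supported in $[-W,W]$ with $W=48(n+1)/d=O(d)$. The Fourier form of the norm of $H$ gives
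$$\|f\|^2=(2\pi)^{-3/2}\int|\hat f(\xi)|^2e^{\xi^2/2}d\xi\le e^{W^2/2}\|f\|_{L^2(\mathbb R)}^2\le e^{2\beta d^2},$$
where $\beta$ is absolute and independent of $\theta$. Now (2.1), the bound $c(y_0)\le P$ and (A.4) imply
$$1=f(y_0)\le\nu\,2^{-1000\theta^2\nu^2}+e^{(\beta\theta^2-\alpha)\nu^2}.$$
Choose $\theta$ with $\beta\theta^2\le\alpha/2$. The inequality then fails for large $\nu$.

Hence $[L-d,L]$ contains more than $1000d^2$ nodes. Lemma A.1, with $x_k$ the first of them, gives $\Lambda\ge\sqrt{1000}\,d/28\ge\theta\nu$. ∎

## Appendix B. Proofs of Theorems 3.3 and 4.1

We return to $[-1,1]$. The identities of Section 2 are unchanged, and norm bounds for $D_a$ gain a factor $1/l$. Put $\varepsilon=1/(l\sqrt N)$ and $\eta=\varepsilon+1/N$. Both are as small as we need once $N_0$ is large. Let $\Delta=\{z\in\mathbb C:|z|<5\}$, and extend the inner product bilinearly to complex combinations of elements of $H$.

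### B.1 An analytic square root of the variance

**Lemma B.1.** *For any design, if $\varepsilon$ is sufficiently small, there are analytic functions $\sigma$ on $\Delta$ and $b=O(\varepsilon)$ on $\Delta^2$, real for real arguments, with the following properties. The zeros of $\sigma$ are the nodes, and they are simple. On $[-1,1]$ we have $c=\sigma^2$ and*
$$F_j(y)=2\sigma(y)^2\Big(\frac1{y-x_j}-b(x_j,y)\Big), \tag{B.1}$$
$$u_j(y)=(1+O(\varepsilon))\frac{\sigma(y)}{\sigma'(x_j)(y-x_j)},\qquad u_j'(x_j)=\frac{\sigma''(x_j)}{2\sigma'(x_j)}-b(x_j,x_j). \tag{B.2}$$
*Moreover,*
$$\sigma'/\sigma=\omega'/\omega+O(\varepsilon N)\quad\text{on }\Delta . \tag{B.3}$$

*Proof.* We first extend $D_z$ analytically in $z$, working with unit correlation length. Use the basis centered at $0$, and set $Be_0=0$ and $Be_k=e_{k-1}/\sqrt k$. Define $D_z=\sum_{p\ge1}z^{p-1}B^p$. This operator maps $e^{-s^2/2}\Psi(s)$ to $e^{-s^2/2}(\Psi(s)-\Psi(z))/(s-z)$, so it agrees with division on functions vanishing at $z$.

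For a unit vector $f\in H_0$, Lemma 2.1 and the inequality $k!/(k-p)!\ge\max\{p!,(k/e)^p\}$ give
$$\|B^pf\|^2=\sum_{k\ge p}f_k^2\frac{(k-p)!}{k!}\le\frac{N3^{-N}}{p!}+\Big(\frac{2e}N\Big)^p .$$
Take square roots and sum, using $\sum_{p\ge1}|z|^{p-1}/\sqrt{p!}\le\sqrt2\,e^{|z|^2}$. This gives $\|D_zf\|=O(N^{-1/2})$ for $|z|\le5L=5\varepsilon\sqrt N$. In the original units, $D_z$ therefore has norm $O(\varepsilon)$ on $H_0$ for $z\in\Delta$.

Next let $G=C(\cdot,2)/\sqrt{c(2)}$, and define $S:H_0\to H_0$ by $Sf=D_2(f-\langle f,G\rangle G)$. The function being divided vanishes at $2$, and $\|S\|=O(\varepsilon)$. Iterating $f=\langle f,G\rangle G+(\cdot-2)Sf$ gives
$$f(y)=G(y)\langle f,k_y\rangle,\qquad k_y=\sum_{p\ge0}(y-2)^p(S^*)^pG=G+O(\varepsilon).$$
This holds for real $y\in\Delta$, and hence on all of $\Delta$ by analytic continuation. The choice $f=\omega(z)e^{-z^2/2l^2}$ shows that the only zeros of $G$ in $\Delta$ are simple zeros at the nodes. Set
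$$\sigma(y)=G(y)\langle k_y,k_y\rangle^{1/2},\qquad \gamma_y=\frac{k_y}{\langle k_y,k_y\rangle^{1/2}},\qquad b(z,y)=\langle D_z\gamma_y,\gamma_y\rangle .$$
For real $y$, $\gamma_y$ is a unit vector and $C_y=\sigma(y)\gamma_y$. So $c=\sigma^2$, and (2.4) becomes (B.1). Summing (B.1) over $j$ and using (2.3) gives $\sigma'/\sigma=\omega'/\omega-\sum_jb(x_j,\cdot)$, which proves (B.3).

Finally, apply (2.2) to $\gamma_{x_j}$, whose value at $y$ is $\sigma(y)\langle\gamma_{x_j},\gamma_y\rangle$:
$$\sigma'(x_j)u_j(y)=\frac{\sigma(y)}{y-x_j}\Big[\langle\gamma_{x_j},\gamma_y\rangle-(y-x_j)\langle D_{x_j}\gamma_{x_j},\gamma_y\rangle\Big].$$
Since $\langle\gamma_{x_j},\gamma_y\rangle=1-\frac12\|\gamma_y-\gamma_{x_j}\|^2$, both parts of (B.2) follow. ∎

### B.2 A differential equation

Set $\tau=1$ for a stationary IVAR design and $\tau=0$ for a maximum entropy design.

**Lemma B.2.** *If $\eta$ is sufficiently small, then on $|z|\le3/2$,*
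$$(1-z^2)(\sigma''+q\sigma')-2\tau z\sigma'+U\sigma=0, \tag{B.4}$$
*where $q=O(\varepsilon)$ and $U=N^2(1+O(\eta))$ are analytic and real on the real axis. For $\tau=1$, (3.2) also holds.*

*Proof.* We first find an analytic $q=O(\varepsilon)$ on $|z|<5/2$ such that
$$T:=(1-z^2)(\sigma''+q\sigma')-2\tau z\sigma'$$
vanishes at every node.

*Entropy designs.* As a function of $x_N$, the determinant is proportional to the variance at $x_N$ given the other nodes. To the right of those nodes this variance is nondecreasing, by (2.3) and Lemma 2.2(a). Being analytic and nonconstant, it is strictly increasing. So $x_N=1$, and likewise $x_1=-1$. At the remaining nodes,
$$0=\partial_{x_j}\log\det[K(x_i,x_k)]=2u_j'(x_j).$$
By (B.2) we may take $q(z)=-2b(z,z)$.

*IVAR designs.* For $z\in\Delta\setminus[-1,1]$ define
$$\Phi(z)=\int_{-1}^1\sigma(y)^2\Big(\frac1{y-z}-b(z,y)\Big)dy .$$
The function $\Phi-\sigma^2\log\frac{z-1}{z+1}$ extends analytically to $\Delta$. By (B.1), its value at $x_j$ is $\frac12\int F_j=0$. It therefore equals $\sigma\rho$ with $\rho$ analytic. Consequently
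$$E:=(z^2-1)\Big(\Phi'-2\Phi\frac{\sigma'}\sigma\Big)=2\sigma^2+(z^2-1)(\sigma\rho'-\sigma'\rho) \tag{B.5}$$
is analytic on $\Delta$.

Let $\Phi_0(z)=\int_{-1}^1\sigma(y)^2\,dy/(y-z)$ and $E_0=(z^2-1)(\Phi_0'-2\Phi_0\,\omega'/\omega)$. The function $E_0$ is analytic off $[-1,1]$ and tends to $(2N+1)V$ at infinity. By (B.3) and $b=O(\varepsilon)$, we have $E-E_0=O(\varepsilon NV)$ on $|z|=4$. Apply Cauchy's formula to $E$ on this circle, and expand the contour to infinity in the term containing $E_0$. The result is
$$E(z)=(2N+1)V\,(1+O(\varepsilon)),\qquad|z|\le3 .$$
Since $E(1)=2P$ and $P=\max c$, this proves (3.2). At a node, (B.5) gives
$$\frac{E'}E=\frac{2z}{z^2-1}+\frac{\sigma''}{\sigma'}.$$
We may therefore take $q=-E'/E$.

In both cases $U=-T/\sigma$ is analytic on $|z|<5/2$. On $|z|=2$, (B.3) and Cauchy's estimates give
$$U=\frac{(z^2-1)\omega''+2\tau z\omega'}{\omega}+O(\varepsilon N^2).$$
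The rational term is analytic off $[-1,1]$ and tends to $N(N-1+2\tau)$ at infinity. The same contour argument gives $U=N^2(1+O(\eta))$ on $|z|\le3/2$. ∎

### B.3 Oscillation estimates

For $0<t<\pi$ put
$$\mu(y)=\exp\Big(\frac12\int_0^yq\Big)=1+O(\varepsilon),\qquad w(t)=(\sin t)^{\tau-1/2}(\mu\sigma)(\cos t),\qquad v(t)=\sqrt{U(\cos t)} .$$
Equation (B.4) becomes $w''+Qw=0$ with $Q=v^2+O(\sin^{-2}t)$. Also $v=N(1+O(\eta))$ and $v'/v=O(\eta)$. The Prüfer substitution $w=R\sin\phi$, $w'=vR\cos\phi$ gives
$$\phi'=v+\frac{Q-v^2}{v}\sin^2\phi+\frac{v'}v\sin\phi\cos\phi,\qquad \frac{R'}R=-\frac{Q-v^2}{v}\sin\phi\cos\phi-\frac{v'}v\cos^2\phi .$$
Multiplying $\sigma$ by a constant does not affect (B.2), so from now on we normalize $R(\pi/2)=1$. Then
$$\phi'=N\Big(1+O\Big(\eta+\frac1{N^2\sin^2t}\Big)\Big),\qquad \log R=O\Big(\eta+\frac1{N\sin t}\Big). \tag{B.6}$$

Near $y=1$ we use (B.4) directly, on the zone $0<t\le2s/N$, where $s$ is a small absolute constant.

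- If $\tau=1$, then $((1-y^2)\mu^2\sigma')'=-\mu^2U\sigma$. Integration gives $|\sigma'(y)|\lesssim N^2\max_{[y,1]}|\sigma|$. Hence $|\sigma|\asymp|\sigma(1)|$ on the zone.
- If $\tau=0$, then $\sigma(1)=0$ and $(\mu^2\sigma')'=-\mu^2U\sigma/(1-y^2)$. The right side is $O(N^2\max_{[y,1]}|\sigma'|)$. Hence $|\sigma(y)|\asymp|\sigma'(1)|(1-y)$ on the zone.

In both cases the zone contains no zero of $w$, and $|w(t)|\lesssim|w(s/N)|$ for $t\le s/N$. The endpoint $y=-1$ is treated in the same way.

Write the interior nodes as $\cos t_j$. At each $t_j$ we have $\phi\in\pi\mathbb Z$ and $\phi'=v>0$, so $\phi$ increases by exactly $\pi$ between consecutive $t_j$. Combining (B.6) with the endpoint estimates gives
$$\sin t_j\gtrsim\frac1N,\qquad|t_i-t_j|\gtrsim\frac1N\ \ (i\ne j),\qquad|w'(t_j)|\asymp N,\qquad|w(t)|\lesssim\min\{1,N|t-t_j|\}. \tag{B.7}$$
Now use (B.2) and the inequality $|\cos t-\cos t_j|\ge(\sin t+\sin t_j)|t-t_j|/\pi$. For interior nodes,
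$$|u_j(\cos t)|\lesssim\frac{(\sin t)^{1/2-\tau}(\sin t_j)^{1/2+\tau}}{\sin t+\sin t_j}\,\min\Big\{1,\frac1{N|t-t_j|}\Big\}. \tag{B.8}$$
By the separation in (B.7), the last factors sum over $j$ to $O(\log N)$.

### B.4 Completion of the proofs

*Proof of Theorem 4.1.* For $\tau=0$ the first factor in (B.8) is at most $1/2$, so the interior nodes contribute $O(\log N)$. For any node, deleting $x_j$ changes the variance at $y$ to $c(y)+c_ju_j(y)^2$. Maximality of the determinant bounds this by $c_j$ on $[-1,1]$. Thus $|u_j|\le1$, and the two end nodes contribute at most $2$. ∎

*Proof of Theorem 3.3.* By (3.2) and (B.2),
$$\sigma(1)^2=(1+O(\eta))\,N\int_0^\pi w^2\,dt,\qquad \lambda(1)=(1+O(\varepsilon))\,|\sigma(1)|\sum_j\frac{(\sin t_j)^{3/2}}{|w'(t_j)|(1-\cos t_j)} .$$
By (B.7), the integral is $O(1)$ and the $j$th summand is $O(N^{-1}t_j^{-1/2})$. Hence $\lambda(1)=O(\sqrt N)$. Also, the $t_j$ within distance $\theta$ of $0$ or $\pi$ contribute $O(\sqrt\theta)$ to the sum.

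Let $\eta\to0$. By (B.6), $R\to1$ and $\phi'/N\to1$ uniformly on compact subsets of $(0,\pi)$. On such sets the spacing of the $t_j$ is asymptotic to $\pi/N$, and $|w'(t_j)|\sim N$. Since $w$ is bounded, $\int_0^\pi w^2\to\pi/2$. Therefore
$$\frac{\lambda(1)}{\sqrt N}\to\frac1{\sqrt{2\pi}}\int_0^\pi\frac{(\sin t)^{3/2}}{1-\cos t}\,dt=\frac1{\sqrt{2\pi}}\int_0^\pi\frac{dt}{\sqrt{\sin t}}=\frac{\Gamma(1/4)^2}{2\pi}.$$

It remains to compare $\lambda(\cos t)$ with $\lambda(1)$ for $0<t\le\pi/2$. Let $M=N^{1/5}$. By (B.8), the nodes with $t_j\le Mt$ contribute $O(\sqrt M\log N)$. For $t_j>Mt$ we have
$$\cos t-\cos t_j=(1+O(M^{-2}))(1-\cos t_j).$$
Since $|\sigma|\le|\sigma(1)|$ by (3.1), formula (B.2) gives $|u_j(\cos t)|\le(1+O(\varepsilon+M^{-2}))|u_j(1)|$ for these nodes. Hence
$$\max_{[0,1]}\lambda\le\big(1+O(\varepsilon+N^{-2/5})\big)\lambda(1)+O(N^{1/10}\log N).$$
The reflected design is also stationary, which covers $[-1,0]$. This proves both assertions about $\Lambda$. ∎

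## Appendix C. Proof of Proposition 3.1

We allow nodes to merge and then show that splitting them is profitable. This strategy is familiar from existence proofs for optimal quadrature; see, e.g., [1].

For a monic polynomial $\omega$ of degree $N$ with all roots in $[-L,L]$, let $H_\omega=\{f\in H: f/\omega\text{ is entire}\}$. Let $C$ be its reproducing kernel, $c(y)=C(y,y)$, and $\Pi$ the orthogonal projection onto $H_\omega^\perp$. With a fixed contour around $[-L,L]$,
$$c(y)=\min_{\deg p<N}\Big\|K(\cdot,y)-\frac1{2\pi i}\oint K(\cdot,z)\frac{p(z)}{\omega(z)}\,dz\Big\|^2 .$$
The integrals parametrize $H_\omega^\perp$ bijectively, and smoothly in the coefficients of $\omega$. So $C$ depends smoothly on $\omega$, and $V$ attains a minimum over these polynomials. By continuity and (2.5), $\omega(x)\omega(y)C(x,y)\ge0$, and this holds for every degree.

Perturb $\omega$ to $(1-sr)\omega$, where $r\omega$ is a real polynomial of degree less than $N$. Differentiating the minimum above gives
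$$\partial_sc(y)\big|_{s=0}=-2\,\Pi(rC_y)(y). \tag{C.1}$$

Let $a$ be a root of multiplicity $m$. Write $\omega_i=(z-a)^i\omega_0$, where $\omega_m=\omega$. Let $\varphi_i$ span $H_{\omega_i}\ominus H_{\omega_{i+1}}$, normalized by $\varphi_i(z)\sim(z-a)^i$ as $z\to a$. Dividing the kernel of $H_{\omega_i}$ by $(x-a)^i$ and letting $x\to a$ gives $\varphi_i(y)/\|\varphi_i\|^2$. Hence $\omega_0(a)\omega_i(y)\varphi_i(y)\ge0$. It follows that $(y-a)\varphi_i\varphi_{i+1}$ and $\varphi_i\varphi_{i+2}$ are nonnegative, and neither vanishes identically on $[-L,L]$. Moreover,
$$C_y-\sum_{i=m}^{m+1}\frac{\varphi_i(y)}{\|\varphi_i\|^2}\,\varphi_i\ \in H_{\omega_{m+2}} .$$

*Boundary roots.* Take $r=1/(z-a)$, which moves one root to $a+s$. Then $\Pi(rC_y)(y)=\varphi_m(y)\varphi_{m-1}(y)/\|\varphi_m\|^2$, which has the sign of $y-a$. If $a=\pm L$, (C.1) shows that moving the root inward strictly lowers $V$.

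*Multiple interior roots.* If $m\ge2$, take $r=(z-a)^{-2}+\zeta(z-a)^{-1}$. Choose the real number $\zeta$ to cancel the $\varphi_{m-1}$ component of $r\varphi_m$, so that $\Pi(r\varphi_m)=\varphi_{m-2}$. We also have $\Pi(r\varphi_{m+1})=\varphi_{m-1}$. Thus
$$\Pi(rC_y)(y)=\frac{\varphi_m(y)\varphi_{m-2}(y)}{\|\varphi_m\|^2}+\frac{\varphi_{m+1}(y)\varphi_{m-1}(y)}{\|\varphi_{m+1}\|^2},$$
which has a positive integral. The perturbation replaces $(z-a)^2$ by $(z-a)^2-s\zeta(z-a)-s$. For small $s>0$ its roots are real and near $a$, and $V$ strictly decreases by (C.1).

Every minimizing $\omega$ therefore has simple interior roots. The minimum is thus attained by a design, and the gradient of $V$ vanishes at every minimizer. ∎
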